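\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\LB}{\mathcal{L}}
\newcommand{\Ln}{\mathbf{L}_n}
\newcommand{\Pn}{\mathbf{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}}

\title{Geometric Graph Filters and Neural Networks:\\ Limit Bounds Without Spectral Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Ruiz and Ribeiro gave non-asymptotic bounds on the difference between a convolutional filter on a manifold and the same filter on a graph sampled from it, for signals that need not be bandlimited. We give a short, self-contained proof of these bounds and of their extension to neural networks. The existing route passes through convergence rates for the eigenvalues and eigenvectors of the graph Laplacian. We replace it by a much cruder fact: a graph signal of low energy must correlate with one of finitely many sampled eigenfunctions. The symmetry of the graph filter then reduces the problem to a Taylor expansion of those eigenfunctions. One argument covers dense and sparse graphs. The resulting bound contains no eigengap and no partition size, and it is informative for smaller bandwidths than the original.
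\end{abstract}

\section{Introduction}

Point clouds, sensor fields and robot configuration spaces carry data that live on a manifold but are observed at finitely many points. Such data are often processed by joining nearby points into a graph and applying graph filters, or a graph neural network (GNN) built from them. The same frequency responses define filters on the manifold and a manifold neural network (MNN). One would like to know how far the computed output is from its continuous counterpart.

Wang, Ruiz and Ribeiro \cite{WRR} answered this question for Lipschitz filters that are nearly flat at high frequencies. With $n$ samples and kernel bandwidth $\epsilon$, their main result bounds the error by a multiple of $\sqrt\epsilon+\sqrt{\log n/n}$. The proof matches the eigenvalues and eigenvectors of the graph, one by one, with those of the manifold. This matching is a substantial theorem in its own right, and for sparse graphs it is imported from \cite{CGT}.

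\para{Contributions} We prove Theorems 1--3 of \cite{WRR} without that matching. After a nearly constant part is removed, the filter has a response $g$ that vanishes at high frequencies. Low-frequency inputs are easy to handle. The difficulty is to show that a rough, high-frequency signal $q$ gives a small graph output $w=g(\Ln)\Pn q$, where $\Ln$ is the graph Laplacian and $\Pn$ denotes sampling. Two observations settle it.
\begin{enumerate}
\item The output $w$ has low graph energy. Its norm is therefore controlled by its inner products with finitely many sampled eigenfunctions $\Pn\phi_k$ (Proposition \ref{prop:detect}).
\item In each inner product the filter can be moved from the rough signal to the smooth one:
\[
\langle w,\Pn\phi_k\rangle_n=\langle \Pn q,g(\Ln)\Pn\phi_k\rangle_n
\approx g(\lambda_k)\langle\Pn q,\Pn\phi_k\rangle_n\approx0 .
\]
\end{enumerate}
The first step may lose any constant factor, which is why its proof is short. The only outside tools are Bernstein's inequality and textbook facts about compact manifolds. Remark \ref{rem:reading} lists the conventions needed to make the statements of \cite{WRR} precise.

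\para{Related Works} Rates for bandlimited signals or filters are derived from spectral convergence in \cite{CNP,MFCN,PV}. In \cite{TBI} the graph filter is truncated under a condition on spectral gaps. Spectral convergence itself is proved in \cite{BIK,GGHS,CGT}, with sharper estimates in \cite{GLV,Divol}. Cheng and Wu \cite{CW} treat bounded signals without an eigendecomposition. Their result concerns the heat semigroup and the Gaussian kernel, and uses the heat parametrix.

The closest work in method is that of Levie et al.\ \cite{Levie}, who bound the filter error on bandlimited signals by the Laplacian error. Inequality \eqref{eq:residual} below is theirs. Our addition is its use on the test function, together with Proposition \ref{prop:detect}, to remove the band limit.

The other ingredients also have precedents. Proposition \ref{prop:consistency} is the standard pointwise estimate \cite{HAL,Singer,CGT}, which we reprove. Proposition \ref{prop:detect} is a finite-sample form of the compactness of bounded-energy graph signals \cite{GS}. Its proof interpolates as in \cite{BIK,GGHS}, but only up to constants, as in \cite{CSC}. Combining consistency with compactness is a classical principle of numerical analysis \cite{Chatelin}. Splitting off a nearly flat part of the filter follows \cite{RCR,WRR}, and the induction over layers is that of \cite{WRR}.

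\para{Organization} Section \ref{sec:prelim} fixes notation. Section \ref{sec:graphs} constructs the graphs and states the two facts we need about them. Section \ref{sec:main} states the convergence theorems, Section \ref{sec:disc} discusses them, and Section \ref{sec:concl} concludes. The filter bounds are proved in Appendices \ref{app:main}--\ref{app:detect} and the network bound in Appendix \ref{app:net}. Appendix \ref{app:examples} contains examples that the proofs do not use.

\section{Preliminary Definitions}\label{sec:prelim}

\subsection{Graph Filters and Graph Neural Networks}

Graph signals are vectors in $\R^n$, with inner product $\langle v,w\rangle_n=\frac1n\sum_i v_iw_i$ and norm $\|\cdot\|_n$. A graph Laplacian $\Ln$ is symmetric and positive semidefinite. A frequency response $h:[0,\infty)\to\R$ defines the symmetric matrix $h(\Ln)$, which multiplies an eigenvector of eigenvalue $\lambda$ by $h(\lambda)$.

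A GNN with $L$ layers, $F_l$ features in layer $l$, and pointwise nonlinearity $\sigma$ computes
\begin{equation}\label{eq:layer}
\mathbf{x}_l^p=\sigma\Big(\sum_{q=1}^{F_{l-1}}h_l^{pq}(\Ln)\,\mathbf{x}_{l-1}^q\Big),\qquad 1\le p\le F_l .
\end{equation}
As in \cite{WRR}, we take $F_0=F_L=1$ and $F_l=F$ otherwise. The output is written $\Phi(\mathbf H,\Ln,\mathbf x)$, where $\mathbf H$ is the collection of filters.

\subsection{Manifold Filters and Manifold Neural Networks}

Let $\M\subset\R^D$ be a smooth compact $d$-dimensional submanifold without boundary, and let $\mu$ be its uniform probability measure. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $\mu$, and $|x-y|$ is Euclidean distance. Let $\LB=-c_\kappa\Delta$ be the Laplace--Beltrami operator, with the normalization $c_\kappa>0$ given in \eqref{eq:norm}. It has an orthonormal basis of smooth eigenfunctions $\phi_k$, with eigenvalues $0=\lambda_1\le\lambda_2\le\cdots\to\infty$. The manifold filter with bounded response $h$ is
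\[
h(\LB)f=\sum_k h(\lambda_k)\langle f,\phi_k\rangle\phi_k .
\]
Putting $\LB$ in place of $\Ln$ in \eqref{eq:layer} defines the MNN $\Phi(\mathbf H,\LB,f)$, with features $f_l^p$.

In \cite{WRR} filters come from an impulse response $\tilde h$, through $h(\LB)=\int_0^\infty\tilde h(s)e^{-s\LB}ds$. The maximum principle then gives
\begin{equation}\label{eq:bibo}
\|h(\LB)f\|_\infty\le\|\tilde h\|_{L^1}\|f\|_\infty .
\end{equation}

\section{Geometric Graphs and Laplacian Estimates}\label{sec:graphs}

Draw $x_1,\dots,x_n$ independently from $\mu$, with $n\ge2$, and put $\Pn f=(f(x_i))_{i\le n}$. For $\epsilon>0$ define
\[
(\Ln w)_i=\frac1n\sum_j k_\epsilon(x_i,x_j)(w_i-w_j),\qquad
k_\epsilon(x,y)=\epsilon^{-d/2-1}\kappa\big(|x-y|^2/\epsilon\big).
\]
The two kernels of \cite{WRR} are
\[
\kappa(s)=(4\pi)^{-d/2}e^{-s/4}\quad\text{(dense)},\qquad
\kappa(s)=\frac{d+2}{\alpha_d}\mathbf 1_{[0,1]}(s)\quad\text{(sparse)},
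\]
where $\alpha_d$ is the volume of the unit ball of $\R^d$. The normalization that matches these weights is
\begin{equation}\label{eq:norm}
c_\kappa=\frac1{2\Vol(\M)}\int_{\R^d}\kappa(|\xi|^2)\,\xi_1^2\,d\xi ,
\end{equation}
which equals $1/\Vol(\M)$ and $1/(2\Vol(\M))$ respectively. The energy of a graph signal is
\begin{equation}\label{eq:energy}
\langle w,\Ln w\rangle_n=\frac1{2n^2}\sum_{i,j}k_\epsilon(x_i,x_j)(w_i-w_j)^2 .
\end{equation}
Throughout, $t\ge\log n$ is a confidence parameter and
\[
\eta=\sqrt\epsilon+\sqrt{\frac{t}{n\epsilon^{d/2+1}}}\,.
\]
Both propositions below hold for either kernel.

\subsection{Consistency on Smooth Signals}

\begin{proposition}\label{prop:consistency}
For each $m$ there is $C=C(\M,m)$ such that, if $\eta\le1$, then with probability at least $1-e^{-t}/3$,
\[
\|(\Ln-\lambda_k)\Pn\phi_k\|_n\le C\eta\qquad\text{for all }k\le m .
\]
\end{proposition}
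\begin{proof}See Appendix \ref{app:consistency}.\end{proof}

Sampled eigenfunctions are thus approximate eigenvectors. This leaves open the possibility that the graph has other low-frequency signals, unrelated to any of them.

\subsection{Detection of Low-Energy Signals}

\begin{proposition}\label{prop:detect}
For each $\Lambda\ge0$ there are $m$, $C$ and $\eta_0\in(0,1]$, depending only on $\M$ and $\Lambda$, such that $\lambda_{m+1}>\Lambda$ and the following holds. If $\eta\le\eta_0$, then with probability at least $1-e^{-t}/3$, every $w\in\R^n$ with $\langle w,\Ln w\rangle_n\le\Lambda\|w\|_n^2$ satisfies
\[
\|w\|_n\le C\sum_{k\le m}|\langle w,\Pn\phi_k\rangle_n| .
\]
\end{proposition}
\begin{proof}See Appendix \ref{app:detect}.\end{proof}

Here $\lambda_m$ may be much larger than $\Lambda$. The statement would remain true if every edge weight were multiplied by its own factor in $[1/2,2]$, so it is far weaker than spectral convergence.

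\section{Convergence of Geometric Filters and GNNs}\label{sec:main}

\subsection{Filters and Signals}

For a filter and a signal fixed before sampling, the quantity to bound is
\[
\Err(h,f)=\|h(\Ln)\Pn f-\Pn h(\LB)f\|_n .
\]

\begin{assumption}\label{ass:basic}
The response $h$ is $A_h$-Lipschitz, with $A_h>0$, and $|h|\le1$. The signal satisfies $\|f\|_2\le1$, and $B\ge1$ is an upper bound for $\|f\|_\infty$ and $\|h(\LB)f\|_\infty$.
\end{assumption}

By \eqref{eq:bibo}, such a $B$ exists for every bounded signal and integrable impulse response. The signal need not be continuous. Unbounded signals are covered by Remark \ref{rem:L2}.

\begin{definition}[Frequency difference threshold filter \cite{WRR}]\label{def:fdt}
Divide the frequency axis into $N$ intervals, so that eigenvalues of $\LB$ in different intervals are more than $\alpha$ apart. A filter is $\alpha$-FDT with tolerance $\gamma$ if $h$ varies by at most $\gamma$ on each interval.
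\end{definition}

The theorems of \cite{WRR} fix an index $K$ and take $\alpha$ large enough to put all frequencies from $\lambda_K$ on in the last interval. We call such a filter \emph{$\alpha$-FDT with cutoff $K$}. All we use of this hypothesis is that, for $\Lambda=\lambda_K$,
\begin{equation}\label{eq:flat}
|h(\lambda)-h(\lambda')|\le\gamma\qquad\text{for all }\lambda,\lambda'\ge\Lambda .
\end{equation}

\subsection{Filter Convergence}

\begin{theorem}[Both kernels]\label{thm:main}
For each $\Lambda\ge0$ there is $\Omega=\Omega(\M,\Lambda)$ with the following property. Under Assumption \ref{ass:basic} and \eqref{eq:flat}, for all $n\ge2$, $\epsilon>0$ and $t\ge\log n$, with probability at least $1-3e^{-t}$,
\begin{equation}\label{eq:main}
\Err(h,f)\le\gamma+\Omega A_h\,\eta+4B\sqrt{t/n}.
\end{equation}
\end{theorem}

Two choices of $t$ give the filter theorems of \cite{WRR}. In both, Assumption \ref{ass:basic} is in force, $\Omega=\Omega(\M,\lambda_K)$, and the constant in the tolerance may be any positive number.

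\begin{theorem}[Dense graphs; Theorem 1 of \cite{WRR}]\label{thm:dense}
Use the dense kernel with $\epsilon>n^{-1/(d+4)}$. Let $h$ be $\alpha$-FDT with cutoff $K$ and tolerance $\gamma=\Omega_{2,K}\sqrt\epsilon/\alpha$. With probability at least $1-2n^{-2}$,
\[
\Err(h,f)\le\Big(\frac{N\Omega_{2,K}}\alpha+A_h\Omega_{1,K}\Big)\sqrt\epsilon+C_{gc}\sqrt{\frac{\log n}n},
\]
where $\Omega_{1,K}=3\Omega$ and $C_{gc}=7B$.
\end{theorem}

\begin{theorem}[Sparse graphs; Theorem 2 of \cite{WRR}]\label{thm:sparse}
Use the sparse kernel with $\epsilon\le1$. Let $h$ be $\alpha$-FDT with cutoff $K$ and tolerance $\gamma=C_{K,2}\,\epsilon/\alpha$. With probability at least $1-2n\exp(-C_0n\epsilon^{d+4})$,
\[
\Err(h,f)\le\Big(\frac{NC_{K,2}}\alpha+A_hC_{K,1}\Big)\sqrt\epsilon ,
\]
where $C_{K,1}=2\Omega+4$ and $C_0=\min(1,A_h/B)^2$.
\end{theorem}
\begin{proof}[Proof of Theorems \ref{thm:main}--\ref{thm:sparse}]See Appendix \ref{app:main}.\end{proof}

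The proof gives both bounds with $1$ in place of $N$, and does not need the hypothesis $\alpha^2\gg\epsilon$ of \cite{WRR}. In the sparse case it also dispenses with the lower bound on $\epsilon$ and the additive sampling term.

\begin{remark}[Relation to the printed statements]\label{rem:reading}
We have made the following points explicit.
\begin{enumerate}
\item The factor $c_\kappa$, omitted in \cite{WRR}, is dictated by the edge weights.
\item The FDT condition holds on intervals, not only at the eigenvalues of $\LB$. The proof in \cite{WRR} uses it this way, since it applies the condition to graph frequencies.
\item The normalizations of $h$ and $f$ appear in the proofs of \cite{WRR} rather than in the statements. The dependence of $C_{gc}$ on $B$ is not displayed there, and the constant $C_0$ is left unspecified.
\item Our constants depend on the embedded manifold and $\lambda_K$, whereas \cite{WRR} lists only $d$, the volume and $\lambda_K$.
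\item The restriction $\epsilon\le1$ in Theorem \ref{thm:sparse} is also required by the results of \cite{CGT} on which \cite{WRR} relies.
\end{enumerate}
Appendix \ref{app:examples} shows that the bound is false without the interval condition, the dependence on $B$, or the dependence on the embedding.
\end{remark}

\subsection{GNN Convergence}

\begin{assumption}\label{ass:sigma}
The nonlinearity $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$.
\end{assumption}

\begin{theorem}[Networks; Theorem 3 of \cite{WRR}]\label{thm:net}
Let Assumption \ref{ass:sigma} hold and let $|h_l^{pq}|\le1$. If $\Err(h_l^{pq},f_{l-1}^q)\le\Delta_n$ for all $l,p,q$, then
\begin{equation}\label{eq:net}
\|\Phi(\mathbf H,\Ln,\Pn f)-\Pn\Phi(\mathbf H,\LB,f)\|_n\le LF^{L-1}\Delta_n .
\end{equation}
Suppose instead that all the filters are $A_h$-Lipschitz, satisfy \eqref{eq:flat}, and have impulse responses of $L^1$ norm at most $H$. Let $\|f\|_2\le1$ and $\|f\|_\infty\le B_0$, where $H,B_0\ge1$. Then \eqref{eq:net} holds with probability at least $1-3LF^2e^{-t}$, with $\Delta_n$ the right side of \eqref{eq:main} for $B=H^LB_0$.
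\end{theorem}
\begin{proof}See Appendix \ref{app:net}.\end{proof}

\section{Discussions}\label{sec:disc}

\para{Spectral convergence vs.\ detection} The route through \cite{CGT} and \cite{WRR} has four stages. It builds discretization and interpolation maps that preserve norm and energy up to factors tending to $1$. It deduces preliminary rates for the eigenpairs by variational arguments. It improves these rates using pointwise consistency and a Davis--Kahan argument. Finally it sums the eigenpair errors over the groups of the partition. We keep pointwise consistency and one interpolation estimate with arbitrary constants. No transport map, min--max comparison, eigenvector perturbation bound or Weyl asymptotics is needed, and multiple eigenvalues require no attention.

\para{Approximation vs.\ discriminability} Below $\Lambda$, Theorem \ref{thm:main} asks only that the response be Lipschitz, so nearby low frequencies need not be grouped. The cost of discriminating is carried by the slope $A_h$, the cutoff $\Lambda$, and the variation $\gamma$ above the cutoff.

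\para{Bandwidth and rate} For either kernel, $t=3\log n$ and $\epsilon=(\log n/n)^{2/(d+4)}$ give an error of $\gamma+O((\log n/n)^{1/(d+4)})$. This is the rate obtained for bandlimited signals in \cite{MFCN}, while the dense bound of \cite{WRR} is at best of order $n^{-1/(2d+8)}$. We do not claim that it is optimal.

\section{Conclusions}\label{sec:concl}

The convergence bounds of \cite{WRR} follow from two elementary properties of geometric graphs. The graph Laplacian is accurate on finitely many smooth functions, and those functions detect every graph signal of low energy. The symmetry of the filter joins the two and yields the bounds for rough signals, on dense and sparse graphs alike.

\appendices

\section{Proof of Theorems \ref{thm:main}, \ref{thm:dense} and \ref{thm:sparse}}\label{app:main}

In the appendices, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\M$ and $\Lambda$, or on $\M$ and $m$ in Appendix \ref{app:consistency}.

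We use Bernstein's inequality \cite[Theorem 2.10]{BLM} in the following form. If $Y_1,\dots,Y_n$ are i.i.d.\ with $|Y_i|\le b$ and $\mathbb EY_i^2\le v^2$, then for either choice of sign, with probability at least $1-e^{-s}$,
\begin{equation}\label{eq:bern}
\pm\Big(\frac1n\sum_iY_i-\mathbb EY_1\Big)\le v\sqrt{\frac{2s}n}+\frac{bs}n .
\end{equation}
Since $t\ge\log n\ge\log2$, any $Cn$ such estimates hold together with probability at least $1-e^{-t}/3$ when $s$ is a large constant multiple of $t$. We call this the \emph{union bound}. Taking $Y_i=u(x_i)^2$ and $s=t$ shows that, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:sample}
\|\Pn u\|_n\le\|u\|_2+\tau\|u\|_\infty,\qquad\tau:=\sqrt{t/n}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $B\tau>1$, then \eqref{eq:sample} for $f$ and $h(\LB)f$ gives $\Err(h,f)\le2+2B\tau\le4B\tau$. So assume $B\tau\le1$. Then $\tau\le\eta$; for $\epsilon>1$ this holds because $\tau\le1$. Take $m$ and $\eta_0$ from Proposition \ref{prop:detect}.

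\emph{Step 1: remove the flat part.} Put $g(\lambda)=h(\min(\lambda,\Lambda))-h(\Lambda)$. This function is $A_h$-Lipschitz, vanishes on $[\Lambda,\infty)$, and satisfies $|g|\le A_h\Lambda$. Since $g(\LB)f$ is a combination of $\phi_1,\dots,\phi_m$, we have $\|g(\LB)f\|_\infty\le CA_h$. The difference $h(\lambda)-g(\lambda)=h(\max(\lambda,\Lambda))$ varies by at most $\gamma$. Hence
\[
h=g+a+\rho,\qquad a\in[-1,1]\text{ constant},\qquad|\rho|\le\min(\gamma/2,1).
\]
The constant causes no error. The function $\rho(\LB)f=h(\LB)f-af-g(\LB)f$ has $L^2$ norm at most $\gamma/2$ and is bounded by $2B+CA_h$. Apply \eqref{eq:sample} to it and to $f$. With probability at least $1-2e^{-t}$, we get $\|\Pn f\|_n\le1+B\tau\le2$ and
\[
\Err(\rho,f)\le\sup|\rho|\,\|\Pn f\|_n+\|\Pn\rho(\LB)f\|_n\le\gamma+3B\tau+CA_h\eta .
\]
It remains to show that $\Err(g,f)\le CA_h\eta$. We already know that $\Err(g,f)\le2A_h\Lambda+CA_h$, so we may assume $\eta\le\eta_0$. We work on the events of Propositions \ref{prop:consistency} and \ref{prop:detect}.

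\emph{Step 2: low frequencies.} Expanding $\Pn\phi_k$ in an orthonormal eigenbasis of $\Ln$ and using the Lipschitz bound in each coordinate gives
\begin{equation}\label{eq:residual}
\|(g(\Ln)-g(\lambda_k))\Pn\phi_k\|_n\le A_h\|(\Ln-\lambda_k)\Pn\phi_k\|_n .
\end{equation}
For $k\le m$ the right side is at most $CA_h\eta$. Write $f=p+q$, where $p=\sum_{k\le m}\langle f,\phi_k\rangle\phi_k$. Summing over $k\le m$ gives $\Err(g,p)\le CA_h\eta$.

\emph{Step 3: high frequencies.} Since $\lambda_{m+1}>\Lambda$, we have $g(\LB)q=0$. Thus $\Err(g,q)=\|w\|_n$, where $w=g(\Ln)\Pn q$.

From $\|p\|_\infty\le C$ we get $\|\Pn q\|_n\le C$. For $k\le m$, the function $q\phi_k$ has mean zero, has $L^2$ norm at most $C$, and is bounded by $CB$. The union bound therefore gives
\[
|\langle\Pn q,\Pn\phi_k\rangle_n|\le C(\tau+B\tau^2)\le C\eta\qquad(k\le m).
\]
By the symmetry of $g(\Ln)$ and \eqref{eq:residual},
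\[
|\langle w,\Pn\phi_k\rangle_n|=|\langle\Pn q,g(\Ln)\Pn\phi_k\rangle_n|
\le|g(\lambda_k)|\,|\langle\Pn q,\Pn\phi_k\rangle_n|+CA_h\eta\,\|\Pn q\|_n\le CA_h\eta .
\]
Because $g$ vanishes above $\Lambda$, we have $\langle w,\Ln w\rangle_n\le\Lambda\|w\|_n^2$. Proposition \ref{prop:detect} now gives $\|w\|_n\le CA_h\eta$.

Adding the three errors proves \eqref{eq:main}. The total failure probability is at most $2e^{-t}+3\cdot e^{-t}/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
Take $t=3\log n$. Then $t\le4\sqrt n\le4n\epsilon^{d/2+2}$, so $\eta\le3\sqrt\epsilon$. Also $4\sqrt3\le7$ and $3n^{-3}\le2n^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Take $t=C_0n\epsilon^{d+4}$. If $t<\log n$, the asserted probability is negative and there is nothing to prove. Otherwise Theorem \ref{thm:main} applies, with $\gamma\le C_{K,2}\sqrt\epsilon/\alpha$, $\eta\le2\sqrt\epsilon$, $B\tau\le A_h\sqrt\epsilon$ and $3e^{-t}\le2ne^{-t}$.
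\end{proof}

\begin{remark}[Unbounded signals]\label{rem:L2}
The bound $B$ served only to control $\|\Pn f\|_n^2$, $\|\Pn\rho(\LB)f\|_n^2$ and $\sum_{k\le m}\langle\Pn q,\Pn\phi_k\rangle_n^2$. For any $f$ with $\|f\|_2\le1$, their expectations are at most $1$, $\gamma^2/4$ and $C/n$. Using Markov's inequality for these three quantities gives $\Err(h,f)\le(\gamma+CA_h\eta)/\sqrt\delta$ with probability at least $1-3\delta-e^{-t}$, for every $\delta\in(0,1)$.
\end{remark}

\section{Proof of Proposition \ref{prop:consistency}}\label{app:consistency}

\emph{Mean.} Fix $\phi=\phi_k$ and $x\in\M$. Near $x$, the manifold is a graph over a ball in its tangent space. If $z$ is the tangent coordinate of $y$, the metric is Euclidean up to $O(|z|^2)$. Therefore
\begin{gather*}
0\le|x-y|^2-|z|^2\le C|z|^4,\qquad d\mu(y)=\big(1+O(|z|^2)\big)\frac{dz}{\Vol(\M)},\\
\phi(y)-\phi(x)=\nabla\phi(x)\cdot z+\tfrac12z^{\top}Qz+O(|z|^3),\qquad\operatorname{tr}Q=\Delta\phi(x).
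\end{gather*}
By compactness, the radius of the ball and all constants are uniform in $x$, and points outside the patch are at distance at least $c$ from $x$. Since $\kappa(s)\le Ce^{-s/4}$, kernel tails outside the patch, on $\M$ or on $\R^d$, contribute $O(\sqrt\epsilon)$.

Substitute $z=\sqrt\epsilon\,\xi$ in $\int k_\epsilon(x,y)(\phi(x)-\phi(y))\,d\mu(y)$. The function $(\phi(x)-\phi(y))/\epsilon=O(|\xi|/\sqrt\epsilon)$ is then integrated against
\[
\kappa\big(|\xi|^2+O(\epsilon|\xi|^4)\big)\big(1+O(\epsilon|\xi|^2)\big)\,\frac{d\xi}{\Vol(\M)} .
\]
Dropping the two $O$-terms costs $O(\sqrt\epsilon)$. Indeed, for the Gaussian the weight changes by at most $C\epsilon(|\xi|^2+|\xi|^4)e^{-|\xi|^2/4}$. For the indicator it changes by $O(1)$ on a shell of volume $O(\epsilon)$, and by $O(\epsilon)$ on the rest of the unit ball. Against the radial weight that remains, the linear Taylor term integrates to zero, the quadratic term gives $\LB\phi(x)$ by \eqref{eq:norm}, and the remainder gives $O(\sqrt\epsilon)$. Hence
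\[
\int k_\epsilon(x,y)(\phi(x)-\phi(y))\,d\mu(y)=\lambda_k\phi(x)+O(\sqrt\epsilon).
\]

\emph{Fluctuation.} Given $x_i$, the $n-1$ variables $Y_j=k_\epsilon(x_i,x_j)(\phi(x_i)-\phi(x_j))$, $j\ne i$, are i.i.d. As $\phi$ is Lipschitz, $|Y_j|\le C\epsilon^{-(d+1)/2}$. The substitution above gives $\mathbb E|Y_j|\le C\epsilon^{-1/2}$, so $\mathbb EY_j^2\le C\epsilon^{-d/2-1}$. By \eqref{eq:bern} and the union bound over $i\le n$ and $k\le m$, each average of the $Y_j$ is within $C(\eta+\eta^2)\le C\eta$ of its mean. Finally, $(\Ln\Pn\phi)_i$ is $(n-1)/n$ times this average, which adds an error of at most $C/n\le C\eta$. \qed

\section{Proof of Proposition \ref{prop:detect}}\label{app:detect}

We choose $m$ and $\eta_0$ at the end. Until then, only the constant written $C_m$ depends on $m$. Put $r=\sqrt\epsilon/2$ and $U(x,s)=\{y\in\M:|x-y|\le s\}$. By compactness, $cs^d\le\mu(U(x,s))\le Cs^d$ for $s\le1$.

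\emph{Step 1: a partition of unity.} The definition of $\eta$ gives $t/n\le C\eta^2r^d$. A maximal $r/4$-separated subset of $\M$ thus has at most $Cr^{-d}\le Cn$ points. Apply \eqref{eq:bern} and the union bound to the indicators of the balls of radii $r/4$ and $2r$ about these points. The fraction of samples in each ball is then within $C\eta r^d$ of its measure. Each $U(x,r/2)$ contains one of the small balls, and each $U(x,r)$ lies in one of the large ones. So if $\eta_0$ is small, every $U(x,r/2)$ contains at least $cnr^d$ samples and every $U(x,r)$ contains at most $Cnr^d$. The rest of the proof is deterministic.

Let $\psi_i(x)=\max(1-|x-x_i|/r,\,0)$ and $S=\sum_i\psi_i$. The counts give $cnr^d\le S\le Cnr^d$ and, almost everywhere, $r|\nabla S|\le Cnr^d$. The Lipschitz functions $\pi_i=\psi_i/S$ sum to $1$, vanish outside $U(x_i,r)$, and satisfy
\begin{equation}\label{eq:pi}
\pi_i+r|\nabla\pi_i|\le\frac C{nr^d},\qquad\frac cn\le\int\pi_i\,d\mu\le\frac Cn .
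\end{equation}

\emph{Step 2: interpolate.} Let $\|w\|_n=1$ and $\langle w,\Ln w\rangle_n\le\Lambda$. Put $u=\sum_iw_i\pi_i$. Then $u^2\le\sum_iw_i^2\pi_i$, so $\|u\|_2\le C$. Since $\sum_i\pi_i=1$ and $\sum_i\nabla\pi_i=0$,
\[
\sum_i\pi_i(w_i-u)^2=\frac12\sum_{i,j}\pi_i\pi_j(w_i-w_j)^2,\qquad
\nabla u=\sum_{i,j}(w_i-w_j)\,\pi_j\nabla\pi_i .
\]
At a point $x$, only the at most $C(nr^d)^2$ pairs with $x_i,x_j\in U(x,r)$ contribute. By \eqref{eq:pi} and Cauchy--Schwarz,
\[
\sum_i\pi_i(w_i-u)^2+r^2|\nabla u|^2\le\frac C{(nr^d)^2}\sum_{x_i,x_j\in U(x,r)}(w_i-w_j)^2 .
\]
A given pair occurs for a set of $x$ of measure at most $Cr^d$. It occurs only if $|x_i-x_j|\le\sqrt\epsilon$, and then $k_\epsilon(x_i,x_j)\ge cr^{-d-2}$. Integrating and using \eqref{eq:energy}, we obtain
\begin{equation}\label{eq:interp}
\sum_i\int\pi_i(w_i-u)^2d\mu+r^2\|\nabla u\|_2^2\le Cr^2\langle w,\Ln w\rangle_n\le Cr^2 .
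\end{equation}

\emph{Step 3: truncate.} Let $v=\sum_{k\le m}\langle u,\phi_k\rangle\phi_k$. Its coefficients are bounded by $C$, so $v$ is $C_m$-Lipschitz. By \eqref{eq:interp}, $\lambda_{m+1}\|u-v\|_2^2\le c_\kappa\|\nabla u\|_2^2\le C$. Now write
\[
w_i-v(x_i)=\big(w_i-u(x)\big)+\big(u(x)-v(x)\big)+\big(v(x)-v(x_i)\big).
\]
Square this identity, integrate against $\pi_i\,d\mu$, and sum over $i$. With \eqref{eq:pi} and \eqref{eq:interp}, the result is
\[
\|w-\Pn v\|_n^2\le C\big(r^2+\lambda_{m+1}^{-1}+C_m^2r^2\big).
\]
Choose $m$ large, with $\lambda_{m+1}>\Lambda$, and then $\eta_0$ small, so that the right side is at most $1/4$ for $r\le\eta_0$. Then
\[
\frac12\le1-\|w-\Pn v\|_n\le\langle w,\Pn v\rangle_n\le C\sum_{k\le m}|\langle w,\Pn\phi_k\rangle_n| ,
\]
which is the claim. \qed

\section{Proof of Theorem \ref{thm:net}}\label{app:net}

Let $a_0=1$ and $a_l=F_0\cdots F_{l-1}$. It suffices to assume the weaker condition $\Err(h_l^{pq},f_{l-1}^q)\le a_{l-1}\Delta_n$. Put $e_l=\max_p\|\mathbf x_l^p-\Pn f_l^p\|_n$, so that $e_0=0$. Sampling commutes with $\sigma$, and both $\sigma$ and the graph filters are nonexpansive. Hence
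\[
e_l\le F_{l-1}(e_{l-1}+a_{l-1}\Delta_n),\qquad\text{that is,}\qquad
\frac{e_l}{a_l}\le\frac{e_{l-1}}{a_{l-1}}+\Delta_n .
\]
This gives $e_L\le La_L\Delta_n=LF^{L-1}\Delta_n$.

For the second assertion, induction with $|\sigma(s)|\le|s|$ and \eqref{eq:bibo} gives $\|f_l^p\|_2\le a_l$ and $\|f_l^p\|_\infty\le a_lH^lB_0$. The MNN features do not depend on the sample. Theorem \ref{thm:main} therefore applies to each of the at most $LF^2$ pairs $(h_l^{pq},f_{l-1}^q/a_{l-1})$ and yields the weaker condition. \qed

\section{Necessity of the Conventions in Remark \ref{rem:reading}}\label{app:examples}

Each example violates the bound of Theorem \ref{thm:dense} when one convention is dropped. In each, $\epsilon$ is small and fixed while $n\to\infty$. The first three use the flat torus $(S^1)^d\subset\R^{2d}$, whose spectrum lies in $c_\kappa\mathbb Z$. Its first angle is denoted by $\theta$.

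\para{Intervals} The signal $f=\cos k\theta$ is an eigenfunction of the operator $u\mapsto\int k_\epsilon(\cdot,y)(u(\cdot)-u(y))\,d\mu(y)$. As $k\to\infty$, its eigenvalue $\nu$ tends to $\int k_\epsilon(x,y)\,d\mu(y)$, which is continuous in $\epsilon$ and tends to infinity as $\epsilon\to0$. So there are arbitrarily small $\epsilon$, and suitable $k$, for which $\nu$ is at distance at least $c_\kappa/3$ from the spectrum. Let $h$ be a bump of fixed shape with $h(\nu)=1$ that vanishes on the spectrum. Then $h(\LB)=0$. However, $\|(\Ln-\nu)\Pn f\|_n\to0$ in probability, so the argument for \eqref{eq:residual} gives $\Err(h,f)\to1/\sqrt2$.

\para{Size of the input} Let $h(0)=1$ and $h=0$ above $\lambda_K$. Take $f=n^{5/4}\mathbf 1_E$ with $\mu(E)=n^{-5/2}$, so that $\|f\|_2=1$ and $\|h(\LB)f\|_\infty\le CA_h$. A sample falls in $E$ with probability at least $cn^{-3/2}$. In that case $h(\Ln)\Pn f$ has mean at least $n^{1/4}$.

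\para{Size of the output} Let $J$ be a power of two with $n^2\le J<2n^2$. The Rudin--Shapiro construction \cite{Rudin} gives signs $s_k$ such that $f=(2J)^{-1/2}\sum_{J\le k<2J}s_k\cos k\theta$ satisfies $|f|\le1$. Choose $h$ of bounded slope with $|h|\le\gamma/2\le1$ and $h(c_\kappa k^2)=s_k\gamma/2$. Then $h(\LB)f\ge c\gamma n$ where $|\theta|\le1/(2J)$. A sample falls there with probability at least $c/n$, and then $\Err(h,f)\ge c\gamma\sqrt n-1$.

\para{The embedding} All closed curves of length one have the same dimension, volume and spectrum. Embed one in $\R^3$ with diameter at most $\sqrt\epsilon$. By \eqref{eq:energy}, every graph frequency other than that of the constants is at least $\kappa(1)\epsilon^{-3/2}$. Take $K\ge4$ and a response with $h(0)=0$, $h(\lambda_2)=1$ and $h=0$ above $\lambda_K$. For small $\epsilon$ we get $h(\Ln)=0$, so $\Err(h,\phi_2)\to1$.

\medskip
All these responses can be taken smooth and compactly supported. They are then $C^1$ limits of polynomials in $(1+\lambda)^{-1}$ without constant term, and such polynomials have integrable impulse responses. The examples therefore persist within the filter class of \cite{WRR}.

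\end{document}
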